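# How Many Examples Identify a Stochastic Regular Tree Language?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact identification, from random positive examples, of the language of a stochastic deterministic tree automaton with $n$ states whose nonzero probabilities are at least $p\le 1/2$. If the learner knows these parameters and has unlimited time, the worst-case number of examples is $p^{-n}$, up to a factor polynomial in $n$, $1/p$, the arity and the logarithm of the alphabet size. This holds even though two such languages may differ only on trees of doubly exponentially small probability. The state-merging algorithm of Carrasco, Oncina and Calera-Rubio can need order $p^{-2^{n-2}}$ examples. If the probabilities are fractions with denominators at most $D$, the canonical acceptor is identifiable from $D^{O(n)}$ examples, up to the same kind of factor, but not in time $D^{O(n)}$ unless noisy parity has a quasi-polynomial algorithm. Determinism is essential: for unambiguous automata, every learner needs $p^{-2^{\Omega(n)}}$ examples in the worst case.

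**Keywords:** grammatical inference, stochastic tree automata, sample complexity, lower bounds

## 1. Introduction

Identification in the limit guarantees that a learner will eventually be right, but it does not say when. Angluin (1988) showed that random positive examples permit such a guarantee under general conditions, and Carrasco and Oncina (1999) obtained it for string automata by merging states. Carrasco, Oncina and Calera-Rubio (2001) extended the method to deterministic tree automata. Their algorithm takes linear time in the number of examples and identified their test grammar from a few hundred trees. Denis and Habrard (2007) later treated rational stochastic tree languages.

The quantitative results known to us concern other settings. Some approximate a string distribution whose states are assumed to be well separated (Clark & Thollard, 2004; Palmer & Goldberg, 2007). Others learn weighted tree automata exactly, but from queries (Maletti, 2007; Marušić & Worrell, 2015; Fisman, Nitay, & Ziv-Ukelson, 2023).

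A worst-case bound does follow from earlier work. Suppose that the target has $n$ states and no nonzero probability below $p$. Two deterministic or unambiguous automata of this size with different languages disagree on a tree of depth less than $2n$ (Seidl, 1990). A learner can therefore wait until all such trees of the target have appeared. This takes about $p^{-2n}$ examples for strings and $p^{-4^n}$ for binary trees. We know of no better general bound for trees.

The second exponential looks unavoidable. Let one automaton generate uniformly the complete binary trees of depth $h$ with leaves $a$ and $b$. Another, with $2h+1$ states and probabilities $1/3$ and $1$, can generate all these trees except the one without any $a$. The only tree on which the languages differ has probability $2^{-2^h}$.

In this paper we show that the learner need not wait for that tree. A deterministic automaton cannot omit it without visibly changing the frequencies of other trees, and the optimal number of examples is $p^{-n}$ up to polynomial factors. In the worst case, branching therefore costs only a polynomial factor. We also show that the state-merging algorithm misses this bound by an exponential, and that no learner attains it once determinism is relaxed to unambiguity.

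Sections 2 and 3 fix the notation and prove a lemma about a single automaton. Section 4 bounds the distance between automata with different languages, and Section 5 derives the sample sizes. Section 6 concerns fast algorithms, and Section 7 presents the unambiguous example.

## 2. Stochastic tree automata

Trees are finite and ordered, with labels in a finite alphabet $V$ and at most $k$ children per node. A *stochastic tree automaton* $A$ consists of a finite set $Q$ of states, a distribution $r$ on $Q$, and finitely many rules
$$q\to f(q_1,\dots,q_m),\qquad f\in V,\quad 0\le m\le k.$$
The rules of each state $q$ carry positive probabilities with sum one. A tree is generated by drawing a state from $r$ and expanding states independently. We assume that this process ends with probability one and that every state can occur in it. The expected size of the tree may be infinite.

We write $P_q$ for the distribution generated from $q$, and $A(E)$ for the probability of a set $E$ of trees. The *language* of $A$ is $L(A)=\{t:A(t)>0\}$.

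The automaton is *unambiguous* if each tree of $L(A)$ has only one derivation. It is *deterministic* if no two rules have the same right-hand side, which is the model of Carrasco et al. (2001). In that case, reading the rules bottom-up gives a transition function $\delta$, with a dead state $\bot$ for missing rules, and $P_q(t)>0$ exactly when $\delta(t)=q$.

For $0<p\le1/2$, let $\mathcal D(n,p)$ be the class of deterministic automata with at most $n$ states in which all rule probabilities and all nonzero values of $r$ are at least $p$. Such an automaton has at most $n/p$ rules.

A learner receives $N$ independent examples and the parameters of the class. We will use a standard observation. If two targets at total variation distance $\tau$ require different answers, their samples are at distance at most $N\tau$. Success with probability $2/3$ on both thus requires
$$N\ge 1/(3\tau).\tag{1}$$

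## 3. Contexts and equivalent states

Fix $A\in\mathcal D(n,p)$. A *context* $s$ is a tree with one leaf replaced by a hole $\square$, and $st$ is the result of filling the hole with $t$. Let $\alpha_q(s)$ be the product of the root and rule probabilities used in $s$ when the hole has state $q$, or zero if a rule is missing. Then $A(st)=\alpha_q(s)P_q(t)$ whenever $\delta(t)=q$.

Let $C$ be a set of contexts whose holes have the same address, and let $S\subseteq\delta^{-1}(q)$. Writing $CS=\{st:s\in C,\ t\in S\}$, we obtain
$$A(CS)=\alpha_q(C)P_q(S),\qquad \alpha_q(C)=\sum_{s\in C}\alpha_q(s)\le1.\tag{2}$$

A *step* $x$ is the right-hand side of a rule with one state replaced by $\square$. Putting $q$ in the hole gives a state $q\cdot x$, possibly $\bot$. The *weight* of this move is the probability of the rule used, or zero if there is none. A *path* $w$ is a sequence of steps, read from the hole to the root. Let $\beta_q(w)$ be the product of its weights starting from $q$, times $r(q\cdot w)$, and put $\beta_\bot=0$. Thus
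$$\beta_q(w)=0\quad\text{or}\quad p^{|w|+1}\le\beta_q(w)\le1.\tag{3}$$

Let $C_w$ be the set of contexts obtained from $w$ by replacing each state written in its steps by a tree with that state. Since every $P_{q'}$ has total mass one, $\alpha_q(C_w)=\beta_q(w)$.

Put $M(q)=\max_w\beta_q(w)$. Deleting a loop does not decrease the weight of a path. For $q\in Q$, the maximum is therefore attained on a path that repeats no state. This path has length less than $n$, so $M(q)\ge p^n$.

We use two equivalence relations on $Q\cup\{\bot\}$:

- $q\equiv q'$ if $\beta_q$ and $\beta_{q'}$ are positive on the same paths;
- $q\sim q'$ if $\beta_q$ is a positive multiple of $\beta_{q'}$.

In both, $\bot$ is alone in its class. Both are preserved by steps. Changing one argument at a time shows that they are congruences for $\delta$.

The *canonical acceptor* is the unweighted quotient of the automaton by $\sim$. It gives two trees the same state when their functions $s\mapsto A(st)$ are proportional. This agrees with the definition of Carrasco et al. (2001) whenever their normalizing sums are finite.

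The next lemma says that approximate proportionality forces $\equiv$. Its threshold does not depend on the factor $\lambda$, and this is what produces the exponent $n$ rather than $2n$.

**Lemma 1.** *Let $q,q'\in Q$ and $\lambda\ge0$. Suppose that*
$$\Big|\sqrt{\beta_q(w)}-\sqrt{\lambda\beta_{q'}(w)}\Big|<\tfrac12p^{(n+1)/2}\quad\text{whenever }|w|\le n.\tag{4}$$
*Then $q\equiv q'$.*

**Proof:** Let $w$ attain $M(q)$ without repeating a state, and let $e<n$ be its length. Since $M(q)\ge p^n$, (4) gives $\lambda\beta_{q'}(w)\ge M(q)/4$.

For $0\le l\le e$, let $w_l$ be the prefix of length $l$, and put $q_l=q\cdot w_l$ and $q'_l=q'\cdot w_l$. Let $g_l$ be the product of the weights of $w_l$ from $q$, and let $g'_l$ be $\lambda$ times the product from $q'$. Both sequences are nonincreasing, $g_l\ge p^l$, and
$$g'_lM(q'_l)\ge\lambda\beta_{q'}(w)\ge M(q)/4\ge g_lM(q_l)/4.\tag{5}$$

Let $d$ be the first $l$ with $M(q_l)\ge M(q'_l)$, or $d=e+1$ if there is none. In the first case, (5) gives $g'_d\ge g_d/4\ge p^d/4$. In the second, it gives $g'_e\ge M(q)/4\ge p^d/4$. Hence
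$$g_l,\,g'_l\ge p^d/4\qquad\text{for }l\le\min(d,e).$$

Define $\equiv_c$ like $\equiv$, using only paths of length less than $c$, and take $c=n+1-d$. We claim that $q_l\equiv_c q'_l$ for $l\le\min(d,e)$. Otherwise some $v$ with $|v|\le n-d$ makes one of $g_l\beta_{q_l}(v)$ and $g'_l\beta_{q'_l}(v)$ zero and the other positive. By (3), the positive one is at least $p^{n+1}/4$. This contradicts (4) for $w_lv$.

The $d$ distinct states $q_0,\dots,q_{d-1}$ are thus each $\equiv_c$-equivalent to a state with larger $M$. Every class has a member that maximizes $M$ within it, so $\equiv_c$ has at most $n+1-d=c$ classes on $Q\cup\{\bot\}$.

We finish with the argument of Moore (1956). The relation $\equiv_0$ has one class, each relation refines the preceding one, and once two consecutive relations coincide, so do all later ones. If $\equiv_c$ differed from $\equiv$, it would have at least $c+1$ classes. So the two coincide, and $q_0\equiv q'_0$. □

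## 4. Distance between automata with different languages

Let $A,B\in\mathcal D(n,p)$. The letters $i$ and $j$ denote states of $A$ and of $B$ respectively, possibly dead. Put
$$S_{ij}=\{t:\delta_A(t)=i,\ \delta_B(t)=j\},\qquad \eta_{ij}=P^A_i(S_{ij}),\qquad \eta'_{ij}=P^B_j(S_{ij}),$$
with $P_\bot=0$. The numbers $\eta_{ij}$ are those used by Carrasco et al. (2001) to compute the relative entropy.

A *test event* is a set $CS_{ij}$, where $C$ is one of the following:

- the set $C_w$, for a path $w$ of $A$ or $B$ with $|w|\le n$;
- the set $C^z$ of all contexts with the hole at an address $z$ of depth less than $n$.

Test events depend on the rules of $A$ and $B$, but not on their probabilities. The automata are *$\xi$-close* if $|\sqrt{A(E)}-\sqrt{B(E)}|\le\xi$ for every test event $E$. Set
$$\theta=\frac{p^3}{4n^2},\qquad \gamma=\frac{\sqrt{\theta p^{n+1}}}{8}=\frac{p^{(n+4)/2}}{16n}.$$

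In Lemmas 2–4 we assume that $A$ and $B$ are $\gamma$-close. Each lemma also holds with the automata exchanged.

Let $\mu_{ij}=\max_zA(C^zS_{ij})$ and $\mu'_{ij}=\max_zB(C^zS_{ij})$, over addresses of depth less than $n$. For states other than $\bot$, (2) and the bound $M\ge p^n$ give
$$\mu_{ij}=a_i\eta_{ij},\qquad \mu'_{ij}=b_j\eta'_{ij},\qquad p^n\le a_i,b_j\le1,\tag{6}$$
where $a_i=\max_z\alpha_i(C^z)$ and $b_j$ is defined likewise in $B$. Closeness gives $|\sqrt{\mu_{ij}}-\sqrt{\mu'_{ij}}|\le\gamma$. Since $B(C^zS_{i\bot})=0$, it also gives $a_i\eta_{i\bot}\le\gamma^2$, and symmetrically for $B$. Therefore
$$\eta_{i\bot},\ \eta'_{\bot j}\le\gamma^2p^{-n}<\theta<p/2.\tag{7}$$

Call $(i,j)$ *heavy* if $\eta_{ij}\ge\theta$ or $\eta'_{ij}\ge\theta$. By (7), neither state of a heavy pair is dead. For such a pair, the larger of $\sqrt{\mu_{ij}}$ and $\sqrt{\mu'_{ij}}$ is at least $\sqrt{\theta p^n}>11\gamma$. Hence
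$$(10/11)^2\le\mu_{ij}/\mu'_{ij}\le(11/10)^2.\tag{8}$$

For states other than $\bot$, put $\rho_i=\max_j\eta_{ij}$ and $\rho'_j=\max_i\eta'_{ij}$. These numbers are at least $1/(n+1)\ge2\theta$. Call a pair of such states *matched* if
$$\eta_{ij}\ge\tfrac23\rho_i\quad\text{and}\quad\eta'_{ij}\ge\tfrac23\rho'_j.$$
In a matched pair, both $\eta_{ij}$ and $\eta'_{ij}$ are at least $\theta$. Two pairs are *equivalent* if they are componentwise $\equiv$-equivalent.

**Lemma 2.** *If $\eta'_{ij}\ge\theta$ and $\eta_{ij'}=\rho_i$, then $j\equiv j'$.*

**Proof:** Both pairs are heavy, so none of the three states is dead. Let $w$ be a path of $B$ with $|w|\le n$. By (2),
$$\Big|\sqrt{\alpha_i(C_w)\eta_{ij}}-\sqrt{\beta_j(w)\eta'_{ij}}\Big|\le\gamma,$$
where $\alpha$ refers to $A$ and $\beta$ to $B$. The same inequality holds with $j'$ in place of $j$. Multiply the latter by $\sqrt{\eta_{ij}/\eta_{ij'}}\le1$, eliminate $\alpha_i(C_w)$, and divide by $\sqrt{\eta'_{ij}}$. This gives
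$$\Big|\sqrt{\beta_j(w)}-\sqrt{\lambda\beta_{j'}(w)}\Big|\le\frac{2\gamma}{\sqrt\theta}=\tfrac14p^{(n+1)/2},\qquad \lambda=\frac{\eta_{ij}\,\eta'_{ij'}}{\eta_{ij'}\,\eta'_{ij}}.$$
Lemma 1 applies. □

**Lemma 3.** *Every heavy pair is equivalent to a matched pair.*

**Proof:** Among the heavy pairs equivalent to the given one, choose $(i,j)$ with the largest $\mu_{ij}$.

Suppose that $\eta'_{ij}\ge\theta$, and let $j'$ attain $\rho_i$. The pair $(i,j')$ is heavy and, by Lemma 2, equivalent to $(i,j)$. Maximality and (6) give $\eta_{ij}=\rho_i$.

Suppose that $\eta_{ij}\ge\theta$, and let $i'$ attain $\rho'_j$. In the same way, $(i',j)$ is heavy and equivalent to $(i,j)$. By (8) and maximality,
$$\mu'_{ij}\ge(10/11)^2\mu_{ij}\ge(10/11)^2\mu_{i'j}\ge(10/11)^4\mu'_{i'j}.$$
Since $(10/11)^4>2/3$, (6) gives $\eta'_{ij}\ge\frac23\rho'_j$.

One of the two suppositions holds, and the conclusion of each implies the other supposition. So both conclusions hold. □

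**Lemma 4.** *Let $i\to f(i_1,\dots,i_m)$ be a rule of $A$, and suppose that $\eta_{i_lj_l}\ge\frac23\rho_{i_l}$ for every $l$. Then $j=\delta_B(f,j_1,\dots,j_m)$ satisfies $\eta_{ij}\ge\theta$.*

**Proof:** Condition $P^A_i$ on starting with this rule. The states that $B$ assigns to the $m$ subtrees are independent. By (7), they form with $f$ the right-hand side of a rule of $B$ with probability at least $1-\eta_{i\bot}/p\ge1/2$. As $B$ has at most $n/p$ rules, the most likely tuple has probability
$$\prod_l\rho_{i_l}\ge\frac{p}{2n}.$$

Moreover, $\eta_{i_lj_l}\ge\rho_{i_l}^2$. This is clear if $j_l$ attains the maximum. Otherwise $\rho_{i_l}+\frac23\rho_{i_l}\le1$, so $\rho_{i_l}<2/3$, and it follows again. Thus $\eta_{ij}\ge p\prod_l\eta_{i_lj_l}\ge p\,(p/2n)^2=\theta$. □

**Theorem 1.** *If $A,B\in\mathcal D(n,p)$ are $\gamma$-close, then $L(A)=L(B)$. Consequently, for every alphabet and arity, $L(A)\ne L(B)$ implies*
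$$\sum_t\Big(\sqrt{A(t)}-\sqrt{B(t)}\Big)^2>\frac{p^{n+4}}{256\,n^2}.\tag{9}$$

**Proof:** We show by induction that, for every tree $t=f(t_1,\dots,t_m)$, the pair $(\delta_A(t),\delta_B(t))$ is either $(\bot,\bot)$ or equivalent to a matched pair. Leaves are the case $m=0$.

If some $t_l$ has the pair $(\bot,\bot)$, so does $t$. Otherwise replace the pair of each $t_l$ by an equivalent matched pair $(i_l,j_l)$. Since $\equiv$ is a congruence, the pair of $t$ is equivalent to
$$\big(\delta_A(f,i_1,\dots,i_m),\ \delta_B(f,j_1,\dots,j_m)\big).$$
If this is $(\bot,\bot)$, so is the pair of $t$. If not, it is heavy by Lemma 4 or its mirror image, and Lemma 3 completes the induction.

For a matched pair, each of $A(S_{ij})=r_A(i)\eta_{ij}$ and $B(S_{ij})=r_B(j)\eta'_{ij}$ is either zero or at least $p\theta>\gamma^2$. The set $S_{ij}$ is the test event of the empty path, so $r_A(i)>0$ exactly when $r_B(j)>0$. Equivalence preserves positivity of $r$, and therefore $L(A)=L(B)$.

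Finally, the triangle inequality in $\ell^2$ shows that the sum in (9) is at least $(\sqrt{A(E)}-\sqrt{B(E)})^2$ for every $E$. □

The induction returns to a matched pair at every node. For this reason, losses are not multiplied along the branches of the tree. Since the sum in (9) is at most the relative entropy, (9) also bounds from below the relative entropy between the target and any hypothesis in $\mathcal D(n,p)$ with the wrong language.

## 5. Inference from finite samples

The learner below selects a hypothesis that fits a finite family of events, as in the minimum distance method of Yatracos (1985).

**Theorem 2.** *There is a learner that, for every $A\in\mathcal D(n,p)$, outputs an automaton with language $L(A)$ with probability at least $1-\varepsilon$ from*
$$O\Big(n^2p^{-n-4}\Big[\frac np\big(k\log(n+1)+\log|V|\big)+\log\frac1\varepsilon\Big]\Big)$$
*examples, where $k\ge1$. If $|V|\ge n+3$, every learner that succeeds with probability $2/3$ on $\mathcal D(n,p)$ needs at least $p^{-n}/3$ examples, even for $k=1$.*

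**Proof:** Let $\mathcal E$ contain the test events of all pairs in $\mathcal D(n,p)$. On the states $1,\dots,n$ there are at most $R=n|V|(n+1)^k$ possible rules, and hence at most $(R+1)^{n/p}$ relevant rule sets. Each pair of rule sets has at most $3(n+1)^2(kn/p+1)^n$ test events. Thus
$$\log|\mathcal E|=O\Big(\frac np\big(k\log(n+1)+\log|V|\big)\Big).$$

Let $F(E)$ be the fraction of the $N$ examples that lie in $E$. The relative entropy between Bernoulli distributions with means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. The Chernoff bound therefore gives (see also Okamoto, 1958)
$$\Pr\Big[\big|\sqrt{F(E)}-\sqrt{A(E)}\big|>\gamma/2\Big]\le2e^{-N\gamma^2/4}.$$

The learner outputs the rules and possible root states of any $B\in\mathcal D(n,p)$ with $|\sqrt{F(E)}-\sqrt{B(E)}|\le\gamma/2$ for all $E\in\mathcal E$. If $N\ge4\gamma^{-2}\ln(2|\mathcal E|/\varepsilon)$, then $A$ qualifies with probability at least $1-\varepsilon$. In that case every qualifying $B$ is $\gamma$-close to $A$, and Theorem 1 applies.

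For the lower bound, take states $q_1,\dots,q_n$ with $r(q_1)=1$. Each $q_l$ produces its own leaf $e_l$ with probability $1-p$. With probability $p$ it uses $q_l\to a(q_{l+1})$ if $l<n$, and $q_n\to b$ if $l=n$. Replacing $b$ by a new leaf $c$ changes the language and moves the distribution by $p^n$ in total variation. Apply (1). □

For the last two automata the sum in (9) equals $2p^n$, so Theorem 1 is also tight up to a polynomial factor. We claim no bound on the running time of the learner.

The canonical acceptor carries more information than the language. With real probabilities, no sample size depending only on $n$ and $p$ can determine it, because an arbitrarily small perturbation can destroy proportionality. Bounded denominators remove this obstacle.

**Theorem 3.** *Consider deterministic automata with at most $n$ states whose rule and root probabilities are fractions with denominators at most $D\ge2$. Their canonical acceptors are identifiable with probability $1-\varepsilon$ from*
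$$D^{12n}\cdot\mathrm{poly}\big(n,D,k,\log|V|,\log(1/\varepsilon)\big)$$
*examples. For $|V|\ge n+3$, $k\ge1$ and $\varepsilon=1/3$, at least $D^n/3$ examples are necessary.*

**Proof:** Put $p=1/D$. The lower bound is that of Theorem 2. For the upper bound, put $\xi=\theta^2p^{6n}/40\le\gamma$ and run the same learner on this class with $\xi$ in place of $\gamma$. It suffices to prove that $\xi$-close automata $A,B$ have the same canonical acceptor. We first show that
$$i\sim i'\ \text{ and }\ \eta_{ij},\eta_{i'j'}\ge\theta\quad\Longrightarrow\quad j\sim j'.\tag{10}$$

Let $u,v$ be paths of $B$ of length less than $n$. Consider the $2\times2$ matrix with entries $A(C_wS)$, for $w=u,v$ and $S=S_{ij},S_{i'j'}$. It is singular by (2), since $\alpha_i$ and $\alpha_{i'}$ are proportional. The corresponding entries for $B$ lie in $[0,1]$ and differ from these by at most $2\xi$. Their determinant is thus at most $8\xi$ in absolute value. It equals $\eta'_{ij}\eta'_{i'j'}\Delta(u,v)$, where
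$$\Delta(u,v)=\beta_j(u)\beta_{j'}(v)-\beta_j(v)\beta_{j'}(u).$$
By (6) and (8), both factors $\eta'$ are at least $\theta p^n/2$. Hence $|\Delta(u,v)|<D^{-4n}$. But $\Delta(u,v)$ is a fraction with denominator at most $D^{4n}$, so it is zero.

Fix such a $u$ with $\beta_j(u)>0$. The span of the vectors $(\beta_q(v))_{q\in Q_B}$ with $|v|\le l$ has dimension one for $l=0$ and grows strictly until it becomes constant. Paths of length less than $n$ therefore span all these vectors, and $\Delta(u,v)=0$ for every $v$. This proves (10).

Let $\varphi(i)$ attain $\rho_i$. We claim that $\delta_A(t)=i\ne\bot$ implies $\delta_B(t)\sim\varphi(i)$. Let $i\to f(i_1,\dots,i_m)$ be the rule at the root of $t$. By induction,
$$\delta_B(t)\sim j=\delta_B(f,\varphi(i_1),\dots,\varphi(i_m)).$$
Lemma 4 gives $\eta_{ij}\ge\theta$, and (10) gives $j\sim\varphi(i)$, as claimed.

By (10) again, $i\sim i'$ implies $\varphi(i)\sim\varphi(i')$. So trees that share a live canonical state in $A$ share one in $B$, and the converse follows by symmetry. The accepting states agree by Theorem 1. □

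## 6. Limits of fast inference

We first consider the algorithm in figure 2 of Carrasco et al. (2001), with each candidate subtree examined once. Two of its properties hold whatever test is used to compare subtrees:

- its states are trees, and each of these trees evaluates to itself;
- it defines a transition on $(f,t_1,\dots,t_m)$ only if $f(t_1,\dots,t_m)$ is a subtree of an example.

**Theorem 4.** *For all integers $n,D\ge2$ there is a target in $\mathcal D(n,1/D)$ on which any algorithm with these two properties finds the correct language from $N$ examples with probability at most $ND^{-2^{n-2}}$.*

**Proof:** The target generates the complete binary tree of depth $n-1$, with internal label $f$ and independent uniform leaves from $D$ labels. It has one state per level.

Suppose that the output has the right language. Let $x$ be one of the two halves of a tree in this language, and let the tree $t$ be its state in the output. Since $f(x,x)$ is accepted, the transition on $(f,t,t)$ exists and $f(t,t)$ is accepted too. So $f(t,t)$ has depth $n-1$ and is a subtree of an example, which makes it a whole example. An example has equal halves with probability $D^{-2^{n-2}}$. □

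This target is easy for other methods. For the canonical acceptor and large $D$, however, there is evidence that no fast algorithm matches Theorem 3.

The *noisy parity problem* asks for a secret vector $\sigma$ over $\mathbb F_2$, given examples $(x,\sigma\cdot x+e)$. Here $x$ is uniform and $e$ is an independent bit equal to $1$ with probability $1/4$. In dimension $d$ it can be solved in time $2^{O(d/\log d)}$ (Blum, Kalai, & Wasserman, 2003), and no quasi-polynomial algorithm is known. Kearns et al. (1994) encoded it in string automata with $O(d)$ states. The following variant of their idea uses $O(\log d)$ states.

**Theorem 5.** *Let $d\ge8$ be a power of two, and put $n=4\log_2d+3$, $D=d$, $k=2$ and $|V|=2d+3$. Suppose that the canonical acceptors of Theorem 3 can be identified with probability $2/3$ in time $T\le2^d$. Then noisy parity in dimension $d-1$ can be solved with probability $2/3-O(2^{-d})$ in time $T\cdot\mathrm{poly}(d)$.*

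**Proof:** Extend the secret by $\sigma_d=0$ and put $h=2\log_2d$. Use a root state $q_*$ and states $q_l^b$, for $0\le l\le h$ and $b\in\mathbb F_2$. Leaves are labeled by pairs in $\{1,\dots,d\}\times\mathbb F_2$. The rules, with their probabilities, are
$$\begin{aligned}
q_0^b&\to\langle v,\,b+\sigma_v\rangle&&(1/d),\\
q_{l+1}^b&\to f(q_l^c,q_l^{b+c})&&(1/2),\\
q_*&\to g_y(q_h^b)&&(3/8\text{ if }y=b,\ \ 1/8\text{ otherwise}).
\end{aligned}$$
This automaton is deterministic, and its $d^2$ leaves are independent and uniform.

Let $x_v$ be the parity of the number of leaves with first component $v$, for $v<d$. The root label is $g_y$, where $y$ is $\sigma\cdot x+e$ plus the sum of the second components of the leaves. The Fourier coefficient of the law of $x$ at a nonempty set $J\subseteq\{1,\dots,d-1\}$ is $(1-2|J|/d)^{d^2}$, of absolute value at most $e^{-2d}$. By Parseval's identity, $x$ is within $2^{d/2}e^{-2d}\le4^{-d}$ of uniform in total variation.

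Given a parity example, draw the leaves conditionally on its vector $x$ and compute $y$. This takes polynomial time. Indeed, the number $K(m,w)$ of sequences in $\{1,\dots,d\}^m$ with a given parity vector of weight $w$ satisfies
$$K(m,w)=K(m-1,w)+wK(m-1,w-1)+(d-1-w)K(m-1,w+1),$$
so the first components can be drawn one at a time. Simulating up to $T$ trees in this way has total error $O(2^{-d})$.

Exchanging a leaf of state $q_0^0$ for one of state $q_0^1$ multiplies the probability of a tree by $3$ in some contexts and by $1/3$ in others. Hence $\langle v,0\rangle$ and $\langle d,0\rangle$ share a canonical state exactly when $\sigma_v=0$. The acceptor thus reveals $\sigma$. □

For these parameters, Theorem 3 uses $2^{O(\log^2d)}$ examples, and each tree above has polynomial size. A learner that attained this bound in time polynomial in the size of its sample would solve noisy parity in quasi-polynomial time.

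## 7. An unambiguous example

Theorem 1 fails by a whole exponential for unambiguous automata. It is well known that branching can square a probability repeatedly (Etessami & Yannakakis, 2009), but here we must square a distance while keeping all rule probabilities large. The XOR construction of Sahai and Vadhan (2003) squares distances by mixing overlapping distributions, which creates ambiguity. We use a selector instead.

**Theorem 6.** *For every $h\ge1$ and $0<p\le1/2$ there are two unambiguous automata with at most $4h+1$ states, five labels, arity two and rule probabilities in $\{p,1-p,1/2\}$ whose languages differ and whose total variation distance is $p^{2^h}$. Identifying the language of each with probability $2/3$ requires at least $p^{-2^h}/3$ examples.*

**Proof:** Consider complete binary trees with internal label $f$ and leaves $\langle x,y\rangle$, where $x$ and $y$ are bits. At each depth, let $U$ be the distribution with independent leaves in which $x$ is uniform and $y\ne x$ with probability $p$.

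Define bits $X(t)$ and $Y(t)$ as follows. At a leaf they are $x$ and $y$. For either $Z\in\{X,Y\}$, put
$$Z(f(s,t))=\begin{cases}X(t)&\text{if }Z(s)=0,\\ Y(t)&\text{if }Z(s)=1.\end{cases}$$
Then $X$ and $Y$ differ on $f(s,t)$ exactly when they differ on both $s$ and $t$. They therefore differ on a tree exactly when they differ on all its leaves. At depth $h$ this gives
$$U(X\ne Y)=p^{2^h}.\tag{11}$$

Introduce states $X_l^b$ and $Y_l^b$, for each bit $b$, with the following rules and probabilities:
$$\begin{aligned}
X_0^b&\to\langle b,b\rangle\quad(1-p),& X_0^b&\to\langle b,1-b\rangle\quad(p),\\
Y_0^b&\to\langle b,b\rangle\quad(1-p),& Y_0^b&\to\langle 1-b,b\rangle\quad(p),\\
Z_{l+1}^b&\to f(Z_l^0,X_l^b)\quad(1/2),& Z_{l+1}^b&\to f(Z_l^1,Y_l^b)\quad(1/2).
\end{aligned}$$

We claim that $Z_l^b$ generates exactly the complete trees $t$ of depth $l$ with $Z(t)=b$, each by a single derivation of probability $2U(t)$. This is immediate for $l=0$. For a tree $f(s,t)$, the bit $Z(s)$ determines which of the two rules can apply. That rule succeeds exactly when $Z(f(s,t))=b$, and the probability is then $\frac12\cdot2U(s)\cdot2U(t)=2U(f(s,t))$.

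Start one automaton at $X_h^1$ and the other at $Y_h^1$, and discard unreachable states. Both are unambiguous. By (11) their languages differ, and their distance is
$$\tfrac12\sum_t2U(t)\,|X(t)-Y(t)|=p^{2^h}.$$
Apply (1). □

The lower bound does not depend on typical examples being large. Place $h$ new states above the root, each of which emits its own leaf or passes on through a unary node, with probability $1/2$ each. The expected size is then below $4$, the languages still differ, and the distance decreases.

The order of growth is also correct. Two tree automata with weights in a field and $n$ states each are equivalent if they agree on all trees of depth less than $2n$ (Seidl, 1990; see also Marušić & Worrell, 2015). With unit weights, this shows that such trees determine the language of an unambiguous automaton with $n$ states. For arity two and nonzero probabilities at least $p$, each of these trees in the language has probability at least $p^{4^n}$. By a union bound, all of them appear with probability $2/3$ within $O(4^np^{-4^n}\log(1/p))$ examples. The worst case for binary unambiguous automata is therefore $p^{-2^{\Theta(n)}}$.

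## 8. Conclusions

For deterministic tree automata with $n$ states and probabilities at least $p$, the worst-case number of examples needed to identify the language is $p^{-n}$ up to polynomial factors. This is an exponential below both the bound given by shortest counterexamples and the worst case of the state-merging algorithm. The improvement does not extend to unambiguous automata. For the canonical acceptor with denominators exponential in $n$, it cannot be combined with polynomial time unless noisy parity has a quasi-polynomial algorithm. We leave open whether the language can be identified in time $2^{O(n)}$, apart from reading the sample, when $p$ and the arity are fixed.
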